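# A TRICHOTOMY FOR COMPLETE INVARIANTS OF LINEAR COMPUTATION GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorized linear map is determined, up to a change of latent basis, by its product, the image of its outer factor, and the kernel of its inner factor. This holds at every rank, and each attribute can be read from one input direction and one output direction at a time. We determine how many directions must be examined together when the latent space is replaced by a graph of real linear maps. For a connected hidden graph with at least one boundary edge, hidden widths at most $w$, and unrestricted boundary dimensions, the worst-case number per boundary edge has three regimes. For a Dynkin diagram it is at most 6, and for large $w$ it equals a coefficient of the highest root. For a directed cycle it is exactly $\lfloor(\sqrt{8w+9}-1)/2\rfloor$. For every other fixed graph it is $\Theta(w)$. A fixed finite list of basis-independent operators, subspaces, and ranks can be complete at all widths and ranks only in the Dynkin case, where we construct one. The linear lower bound already applies to two attention heads that share a linear key–value latent space.

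## 1 Introduction

Neural networks contain linear latent spaces whose bases are arbitrary. Examples include the inner space of a low-rank factorization, the key and value spaces of an attention head, and a compressed cache shared by several heads. A representation that is invariant under changes of these bases is *orbit complete* if it distinguishes any two networks that no such change relates.

Anonymous (2026, Theorem 5.1) gives such a representation for one latent space. For $X\xrightarrow{B}H\xrightarrow{C}Y$, the triple
$$(CB,\ \operatorname{im}C,\ \ker B) \tag{1}$$
is complete at every rank. That paper applies (1) to standard attention. It also treats latent spaces that carry fixed operators, under a full-rank assumption (Theorem C.3).

The triple is local in the boundary spaces. To recover it, one takes a single vector $x$ and covector $\xi$ at a time, evaluates $\xi CBx$, and checks whether $Bx$ and $\xi C$ vanish. We call the number of directions that must be examined together the *order* of a representation.

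*Which graphs of latent spaces have complete representations of bounded order, and how fast must the order grow for the others?*

**Contributions** For connected hidden graphs attached to a boundary of unrestricted dimension, we obtain the following.

1. We extend (1) to a finite complete list for every Dynkin graph, with any pattern of input and output edges. We find the exact order at large width.
2. For every graph that is neither Dynkin nor a directed cycle, we construct inequivalent networks of width at most $w$ that require order $\Omega(w)$ to separate. Order $w$ always suffices.
3. For directed cycles, which include linear state-space layers, we determine the order at every width. It is asymptotic to $\sqrt{2w}$.
4. We apply these results to linear latent attention and to gauges restricted by fixed operators.

## 2 Related work

**Quivers and network symmetries.** Products along paths and traces along cycles generate the polynomial invariants (Le Bruyn & Procesi, 1990; Armenta et al., 2022). They separate only closed orbits. Exact orbits are classically understood under minimality or reachability assumptions (Kalman, 1963; Reineke, 2008). At rank loss, one product can correspond to many orbits (Anonymous, 2026; Ferry et al., 2026). General orbit classifications use canonical forms (Sergeichuk, 2000) or ranks of large matrix pencils (Derksen et al., 2023), with no limit on the number of boundary directions.

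Gabriel (1972) showed that the Dynkin quivers are those with finitely many indecomposable representations. Our definition supplies the isomorphism type of the hidden part for free, so an infinite family of hidden types does not by itself give a lower bound. Our three regimes also differ from finite, tame, and wild type: tame quivers occur in two of them. The subspaces in Section 4 are instances of positive primitive formulas from the model theory of modules (Prest, 1988).

**Local tests of equivalence.** Using a few vectors at a time underlies polarization of separating invariants (Draisma et al., 2008) and Helly dimension (Domokos & Szabó, 2011). The closest quantitative result we know is that every $n$-dimensional space of operators on a complex Hilbert space is $\lfloor\sqrt{2n}\rfloor$-reflexive (Li & Pan, 2001). One step in our bound for cycles is an analogue of that result. Our linear lower bound follows the idea of Cai et al. (1992) of hiding one global quantity from every local test. It uses the trace duality of Crawley-Boevey (2001) and the covering method of Bongartz & Gabriel (1982). We know of no earlier determination of the order studied here.

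## 3 Linear computation graphs and probes

### 3.1 Networks and gauges

The *hidden graph* $Q=(V,E,s,t)$ is a finite directed multigraph. Loops and directed cycles are allowed, to model fixed latent operators and recurrence. A *representation* $H$ of $Q$ assigns a finite-dimensional real space $H_v$ to each vertex and a map $H_e:H_{s(e)}\to H_{t(e)}$ to each edge. Its *width* is $\max_v\dim H_v$. A *morphism* is a family of linear maps $g_v$ that commutes with the edge maps. We omit vertex subscripts when they are clear.

Edges between the hidden graph and the boundary are *ports*. An input port $p$ carries a map $B_p:X_p\to H_{v(p)}$. An output port $q$ carries a map $C_q:H_{v(q)}\to Y_q$. A *network* is a triple $\theta=(H,B,C)$. A *gauge* $g\in\prod_v\mathrm{GL}(H_v)$ acts by
$$H_e\mapsto g_{t(e)}H_eg_{s(e)}^{-1},\qquad B_p\mapsto gB_p,\qquad C_q\mapsto C_qg^{-1}.$$
The action splits over connected components. Throughout, $Q$ is connected and has at least one port.

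### 3.2 The order of a representation

A *probe of size $k$* chooses subspaces $X_p^0\subseteq X_p$ and $\Xi_q\subseteq Y_q^*$, each of dimension at most $k$. Two networks on the same spaces are *$k$-equivalent*, written $\theta\sim_k\theta'$, if for every such probe some gauge $g$ satisfies
$$gH_e=H'_eg,\qquad gB_p=B'_p\ \text{ on }X_p^0,\qquad \xi C'_qg=\xi C_q\ \text{ for }\xi\in\Xi_q. \tag{2}$$
The gauge may depend on the probe, but it must match every hidden map exactly.

An invariant has *order $k$* if it agrees on $k$-equivalent networks. The triple (1) has order one. So do all input-to-output path products and all functions of the hidden isomorphism type.

Let $\kappa(w)$ be the least $k\ge1$ such that $k$-equivalent networks of width at most $w$ lie in the same orbit, for all boundary dimensions. This is the least order of a complete invariant.

We call $Q$ *Dynkin* if its underlying undirected graph is $\mathsf A_n$, $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$, or $\mathsf E_8$. Write $\delta\in\mathbb N^V$ for the highest root. Its largest coefficient in these five cases is $1,2,3,4,6$, respectively.

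**Theorem 3.1** (Trichotomy). *For every $w\ge1$ we have $\kappa(w)\le w$. Moreover:*

(a) ***Dynkin graphs.*** *Let $\delta_*$ be the largest $\delta_v$ at a vertex with a port. Then $\kappa(w)\le\delta_*$, with equality for all sufficiently large $w$.*

(b) ***Directed cycles.*** *If $Q$ is a directed cycle, including a single loop, then*
$$\kappa(w)=\left\lfloor\frac{\sqrt{8w+9}-1}{2}\right\rfloor .$$

(c) ***All other graphs.*** *There is a constant $c_Q$, depending only on $Q$, such that $\kappa(w)\ge\lfloor w/c_Q\rfloor$.*

The general upper bound is immediate. Probes of size one give $\ker B_p=\ker B'_p$ and $\operatorname{im}C_q=\operatorname{im}C'_q$. Choose $X_p^0$ complementary to that kernel and $\Xi_q$ complementary to the annihilator of that image. This probe has size at most $w$, and its gauge carries $\theta$ to $\theta'$.

Transposing all maps reverses $Q$ and exchanges input and output ports. It preserves orbits, $k$-equivalence, and the three classes of graphs. We therefore prove lower bounds only for input ports.

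## 4 Complete invariants for Dynkin graphs

### 4.1 A finite list of attributes

Products along paths, together with their images and kernels, already miss an invariant on two hidden vertices. Take scalar spaces, a hidden edge $1\to2$ of weight $a\neq0$, an input weight $b$ at vertex 2, and an output weight $c$ at vertex 1. No directed path joins the input to the output, yet $bc/a$ is invariant. It is recorded by the subspace
$$\{(x,y):\ au=bx\text{ and }cu=y\text{ for some }u\}.$$
Subspaces of this kind supply all the missing information.

Let $Q$ be acyclic. Let $\mathcal X_v$ be the direct sum of one copy of $X_p$ for each input port $p$ and each directed path from $v(p)$ to $v$, including the trivial path. Applying $B_p$ and then the maps on the path defines $\beta_v:\mathcal X_v\to H_v$.

For a representation $S$, let $\mathcal R_S(\theta)$ be the space of tuples of linear maps
$$x_e:S_{s(e)}\to\mathcal X_{t(e)},\qquad y_q:S_{v(q)}\to Y_q$$
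for which there are linear maps $u_v:S_v\to H_v$ satisfying
$$H_eu_{s(e)}-u_{t(e)}S_e=\beta_{t(e)}x_e,\qquad C_qu_{v(q)}=y_q. \tag{3}$$

**Theorem 4.1** (Complete attributes at every rank). *For acyclic $Q$, the attributes*
$$C_q\beta_{v(q)},\qquad \ker\beta_v,\qquad \mathcal R_S(\theta),\qquad \dim\operatorname{Hom}_Q(S,H) \tag{4}$$
*are orbit complete, where $S$ ranges over the indecomposable representations up to isomorphism. For Dynkin $Q$ this list is finite and does not depend on the widths.*

*Proof sketch.* The first two attributes identify the parts reachable from the inputs. The spaces $\mathcal R_S$ extend this identification across each summand of the unreachable quotient. Appendix B.1 gives the proof.

With one hidden vertex and one port of each kind, (4) consists of (1) and $\dim H$.

### 4.2 The number of directions

**Theorem 4.2** (Highest-root bound). *If $Q$ is Dynkin and $\theta\sim_{\delta_*}\theta'$, then $\theta$ and $\theta'$ lie in the same orbit.*

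*Proof sketch.* A failure of equivalence gives an inconsistent linear system involving one indecomposable representation. At a port attached to $v$, the inconsistency is witnessed by a tensor of rank at most $\delta_v$. Appendix B.2 handles the interaction between input and output equations.

In particular, order one suffices for a chain of any depth, with arbitrary edges from the inputs and to the outputs.

## 5 Lower bounds

### 5.1 Obstructions

A *$k$-obstruction at $v$* consists of representations $U,T$ and linear maps $\iota:X\to U_v$ and $f:X\to T_v$ with two properties:

- No morphism $g:U\to T$ satisfies $g\iota=f$.
- For each subspace $X^0\subseteq X$ of dimension at most $k$, some morphism satisfies $g\iota=f$ on $X^0$.

Given an input port $p$ at $v$, put $H=U\oplus T$ and $X_p=X\oplus T_v$. Define two networks with the same hidden maps by
$$B_p(x,y)=(\iota x,\ y),\qquad B'_p(x,y)=(\iota x,\ y+fx), \tag{5}$$
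and set all other port maps to zero.

**Lemma 5.1** (Locally indistinguishable networks). *The networks (5) lie in different orbits. For any $k$ vectors in $X_p$, there are an automorphism $G$ of $H$ and a map $h\in\mathrm{GL}(X_p)$ fixing those vectors such that $GB_p=B'_ph$. In particular, the networks are $k$-equivalent.*

The proof, in Appendix C, is unchanged if a common network is added as a direct summand on additional hidden and boundary coordinates. The examples therefore need not compute the zero function.

### 5.2 Hiding a trace

A *brick* is a nonzero representation whose only endomorphisms are real scalars. The next construction turns a brick into an obstruction of comparable width.

**Theorem 5.2** (Trace obstruction). *Let $Q$ be acyclic, with at most $L$ directed paths between any two vertices. Let $T$ be a brick with $n=\dim T_v\ge1$. There are a representation $U$ of width at most $L\sum_e\dim T_{t(e)}$ and a map $\iota:T_v\to U_v$ such that*
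$$\{g_v\iota:\ g\in\operatorname{Hom}_Q(U,T)\}=\{F\in\operatorname{End}(T_v):\ \operatorname{tr}F=0\}. \tag{6}$$
*With $f=\mathrm{id}$, this is an $(n-1)$-obstruction.*

*Proof sketch.* The equations defining an endomorphism of $T$ have only scalar solutions. Their transposes are therefore solvable subject to one condition on traces. We take these transposed equations as the defining relations of $U$. On any proper subspace, the identity agrees with some traceless map.

**Corollary 5.3** (Obstructions of linear width). *Suppose $Q$ is neither Dynkin nor a directed cycle. For every vertex $v$ and every $j\ge1$, there is a $(j-1)$-obstruction at $v$ for which $U\oplus T$ has width at most $c_Qj$.*

*Proof sketch.* An acyclic non-Dynkin graph has bricks of width $O(j)$ and of dimension at least $j$ at $v$. If $Q$ has a directed cycle, we work on a finite subtree of its universal cover. Appendix C contains both proofs.

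Lemma 5.1 and Corollary 5.3 prove Theorem 3.1(c). For Dynkin $Q$, apply Theorem 5.2 to the brick of dimension $\delta$, at a port with $\delta_v=\delta_*$. Together with Theorem 4.2, this proves Theorem 3.1(a).

## 6 Directed cycles

Let $\Delta(m)$ be the largest integer $n$ with $n(n+1)/2\le m$. The value in Theorem 3.1(b) is $\Delta(w+1)$, so the next result completes the trichotomy.

**Theorem 6.1** (Exact order on a cycle). *Let $Q$ be a directed cycle.*

(a) *Networks of width at most $w$ that are $\Delta(w+1)$-equivalent lie in the same orbit.*

(b) *For every $n\ge2$, there are $(n-1)$-equivalent networks of width $n(n+1)/2-1$, with identical hidden maps, that lie in different orbits. There is also an $(n-1)$-obstruction at every vertex.*

*Proof sketch.* Let $z$ denote one trip around the cycle. The relations among the vectors $z^jBx$ are generated by relations whose coefficient matrices lie in a left-justified diagram with at most $w+1$ cells. Rank $n$ requires $1+\dots+n$ cells. Nilpotent Jordan blocks of sizes $2,\dots,n$ attain this count. Appendix D gives the details.

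## 7 Consequences for graph representations and attention

### 7.1 Operator and subspace attributes

One might try to avoid the lower bounds by forming long expressions in images, preimages, sums, and intersections. The following definition covers all such constructions.

A *subspace attribute of arity $k$* assigns to each network a subspace of $\bigoplus_pX_p^k\oplus\bigoplus_qY_q^k$. It must be transported by changes of basis in all spaces, including the boundary. An operator between boundary spaces is represented by its graph. A *numerical attribute* is any quantity unchanged by all these changes of basis, such as a rank or a hidden cross-ratio.

**Corollary 7.1** (Extent of the operator method). *A family of numerical attributes and subspace attributes of bounded arity can be orbit complete at all widths if and only if $Q$ is Dynkin. In that case a finite family suffices. If $Q$ is neither Dynkin nor a directed cycle, completeness at widths up to $w$ requires arity $\Omega(w)$, even for infinite families.*

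### 7.2 Attention

In multi-head latent attention, one down-projection feeds the key and value maps of all heads (DeepSeek-AI, 2024). We consider its linear form, with labelled heads, uncompressed queries, and no latent normalization or rotary branch. The down-projection is an input port. The transposed query maps and the output maps are output ports. The hidden graph is a star with two arms per head.

**Corollary 7.2** (A shared latent space). *Let the latent, key, and value dimensions range up to $w$. With one head, $\kappa(w)=1$. With two or more heads,*
$$w/3-1\le\kappa(w)\le w.$$

Fixed latent operators restrict the gauge to their centralizer. This corresponds to one hidden vertex with one loop per operator, the loop maps being the same in both networks.

**Corollary 7.3** (Centralizer gauges at every rank). *Consider factor pairs of arbitrary rank on a latent space of dimension at most $w$.*

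(a) *For one fixed operator, order $\Delta(w+1)$ suffices, and some nilpotent operator requires it.*

(b) *If that operator is diagonalizable over $\mathbb C$, as a rotary operator is, order two suffices.*

(c) *Some pairs of fixed operators require order $\Omega(w)$.*

Thus no fixed list of added images and kernels removes the full-rank assumption from Theorem C.3 of Anonymous (2026). Appendix E proves the three corollaries.

## 8 Conclusion

The description of an orbit by a fixed list of operators and subspaces extends from one latent space to all Dynkin graphs, and to no other connected graph. The order is known exactly for directed cycles and, at large width, for Dynkin graphs. In the remaining cases we determine it only up to a constant factor.

The lower bounds concern exact orbits at degenerate parameters. The paired networks have the same path products, so the bounds do not apply to representations that need only determine the computed function.

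## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

## A Standard facts

We use the following facts over $\mathbb R$; see Auslander et al. (1995) and Dlab & Ringel (1976).

**(F1)** Every representation is a direct sum of indecomposables, uniquely up to isomorphism and order. For acyclic $Q$, the numbers $\dim\operatorname{Hom}_Q(S,H)$, with $S$ indecomposable, determine $H$ up to isomorphism (Auslander, 1982).

**(F2)** For Dynkin $Q$, taking dimension vectors is a bijection from indecomposables to positive roots. Every indecomposable is a brick. Every positive root is at most $\delta$ coordinatewise.

**(F3)** A connected non-Dynkin graph contains a Euclidean (extended Dynkin) subgraph. Its null root $\eta$ has entries between 1 and 6. For an acyclic orientation, every positive real root of nonzero defect is the dimension vector of a brick. This includes $j\eta+\mathbf 1_u$ for $j\ge0$ and any source $u$, where $\mathbf 1_u$ is the unit vector.

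**(F4)** Let $Q$ be acyclic, and let $P_v$ be the representation whose basis is the set of paths starting at $v$. Then $\operatorname{Hom}_Q(P_v,N)=N_v$. The functor $\operatorname{Ext}^1(S,-)$ preserves surjections. For indecomposable $S$, the Auslander–Reiten translate $\tau S$ is zero or indecomposable, and $\dim\operatorname{Ext}^1(S,N)=\dim\operatorname{Hom}_Q(N,\tau S)$.

**(F5)** On a directed cycle, one trip around the cycle defines an endomorphism $z$ that commutes with all morphisms. Every indecomposable is presented by one generator at one vertex and one relation. The relation is a path if $z$ is nilpotent, and a polynomial in $z$ if $z$ is invertible.

## B Proofs for Section 4

Let $I\subseteq H$ be the subrepresentation generated by the images of the $B_p$. For a probe, let $I^0\subseteq I$ be generated by the spaces $B_pX_p^0$. A *network morphism* $\theta\to\theta'$ is a morphism $g:H\to H'$ with $gB_p=B'_p$ and $C'_qg=C_q$ at all ports.

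### B.1 The complete list

**Lemma B.1.** *If $H\cong H'$ and there are network morphisms $g:\theta\to\theta'$ and $g':\theta'\to\theta$, then the networks lie in the same orbit.*

*Proof.* Put $\varphi=g'g$. For large $N$, Fitting's lemma gives $H=H^1\oplus H^0$, where $H^1=\operatorname{im}\varphi^N$ and $H^0=\ker\varphi^N$. Since $\varphi B_p=B_p$ and $C_q\varphi=C_q$, every input map lands in $H^1$ and every output map vanishes on $H^0$. Decompose $H'$ in the same way using $gg'$.

The map $g$ sends $H^1$ injectively into $H'^1$, and $g'$ sends $H'^1$ injectively into $H^1$. Thus $g$ restricts to an isomorphism $H^1\to H'^1$. By (F1), $H^0\cong H'^0$. The direct sum of these two isomorphisms is the required gauge. □

*Proof of Theorem 4.1.* The attributes are gauge invariant. Suppose they agree for $\theta$ and $\theta'$. Then $H\cong H'$ by (F1).

Since $I_v=\operatorname{im}\beta_v$ and the kernels agree, $g(\beta_vx):=\beta'_vx$ is well defined on $I$. It commutes with each edge map, because applying an edge only appends it to the paths indexing $\mathcal X_v$. It satisfies $gB_p=B'_p$. Equality of the products gives $C'_qg=C_q$ on $I$.

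Write $H/I=\bigoplus_iS^i$ with each $S^i$ indecomposable, and choose linear lifts $u^i_v:S^i_v\to H_v$. Each map $H_eu^i-u^iS^i_e$ takes values in $I_{t(e)}$, so it equals $\beta_{t(e)}x^i_e$ for some $x^i_e$. Hence
$$(x^i,(C_qu^i)_q)\in\mathcal R_{S^i}(\theta)=\mathcal R_{S^i}(\theta').$$
Let $u'^i$ be a corresponding solution of (3) for $\theta'$. Extend $g$ to $H_v=I_v\oplus\bigoplus_iu^i_vS^i_v$ by $gu^i=u'^i$. Then
$$gH_eu^i=u'^iS^i_e+\beta'_{t(e)}x^i_e=H'_eu'^i,\qquad C'_qu'^i=C_qu^i.$$
So $g$ is a network morphism. By symmetry there is one in the other direction, and Lemma B.1 applies. Finiteness follows from (F2). □

### B.2 From probes to a global gauge

The next lemma holds for every $Q$. Call a system of port equations *$k$-testable* if it is solvable whenever its restriction to every probe of size $k$ is solvable.

**Lemma B.2.** *Let $\theta\sim_k\theta'$ with $k\ge1$. There is a network morphism $\theta\to\theta'$ if the following conditions hold.*

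(i) *For each indecomposable summand $T$ of $H'$, every system $gB_p=f_p$ in the unknown $g\in\operatorname{Hom}_Q(H,T)$ is $k$-testable.*

(ii) *For each indecomposable summand $S$ of $H/I$, every system $C'_qh=f_q$ in the unknown $h\in\operatorname{Hom}_Q(S,H')$ is $k$-testable.*

(iii) *For each such $S$, the inclusion $S\to H/I$ lifts to a morphism $\sigma:S\to H/I^0$ for some input probe of size $k$.*

*Proof.* Decompose $H'$ into indecomposables, and let $\pi$ be the projection onto one of them. Composing the gauges in (2) with $\pi$ solves every restriction of the system $gB_p=\pi B'_p$. By (i), the full system is solvable. Collecting the solutions gives a morphism $g_1:H\to H'$ with $g_1B_p=B'_p$.

Put $D_q=C_q-C'_qg_1$. Path products have order one and so agree in the two networks. Therefore $D_q$ vanishes on $I$ and descends to $H/I$.

Decompose $H/I$ into indecomposables, fix a summand $S$, and take the input probe and lift $\sigma$ from (iii). Add any output probe $(\Xi_q)$ of size $k$, and let $g$ satisfy (2). The morphism $g-g_1$ vanishes on $I^0$. Thus $(g-g_1)\sigma$ is a morphism $S\to H'$, and
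$$\xi C'_q(g-g_1)\sigma=\xi D_q|_S\qquad(\xi\in\Xi_q).$$
By (ii), some morphism $h_S:S\to H'$ satisfies $C'_qh_S=D_q|_S$ for all $q$. Together the $h_S$ define $h:H\to H/I\to H'$. The sum $g_1+h$ is a network morphism. □

*Proof of Theorem 4.2.* We verify the three conditions with $k=\delta_*$.

If a system in (i) is inconsistent, some linear functional
$$\omega=(\omega_p)\in\bigoplus_pX_p\otimes T_{v(p)}^* \tag{7}$$
vanishes on every tuple $(gB_p)_p$ but not on $(f_p)_p$. Call $\omega$ a *certificate*. Each $\omega_p$ lies in $X_p^0\otimes T_{v(p)}^*$ for a subspace with $\dim X_p^0\le\dim T_{v(p)}\le\delta_{v(p)}$. The system is already inconsistent on this probe. Transposing the argument proves (ii).

For (iii), let $\epsilon\in\operatorname{Ext}^1(S,I)$ be the pullback to $S$ of the extension $0\to I\to H\to H/I\to0$. The map $\bigoplus_pP_{v(p)}\otimes X_p\to I$ is surjective. By (F4), $\epsilon$ is the image of an element of
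$$\bigoplus_p\operatorname{Ext}^1(S,P_{v(p)})\otimes X_p .$$
By (F4) and (F2), $\dim\operatorname{Ext}^1(S,P_v)=\dim(\tau S)_v\le\delta_v$. The component at $p$ therefore involves only a subspace $X_p^0$ of dimension at most $\delta_{v(p)}$. For this probe, $\epsilon$ maps to zero in $\operatorname{Ext}^1(S,I/I^0)$. This is exactly the condition for the lift $\sigma$ to exist.

Lemma B.2 gives network morphisms in both directions. Since (2) implies $H\cong H'$, Lemma B.1 finishes the proof. □

## C Proofs for Section 5

*Proof of Lemma 5.1.* A gauge carrying one network to the other is an automorphism of $U\oplus T$ that sends $(\iota x,0)$ to $(\iota x,fx)$. Its block from $U$ to $T$ is a morphism with $g\iota=f$, which is impossible.

Given $k$ vectors of $X\oplus T_v$, let $X^0$ be the span of their first components. Choose a morphism $g$ with $g\iota=f$ on $X^0$, and put
$$G(u,y)=(u,\ y+gu),\qquad h(x,y)=(x,\ y+g\iota x-fx).$$
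Both maps are invertible, $G$ commutes with the hidden maps, $h$ fixes the given vectors, and $GB_p=B'_ph$. □

*Proof of Theorem 5.2.* Let $\widetilde U=\bigoplus_eP_{s(e)}\otimes T_{t(e)}$, and let $\zeta_e:T_{t(e)}\to\widetilde U_{s(e)}$ be the inclusion at the trivial path. The width of $\widetilde U$ is at most $L\sum_e\dim T_{t(e)}$. By (F4), morphisms $g:\widetilde U\to T$ correspond bijectively to arbitrary tuples $Z_e=g\zeta_e:T_{t(e)}\to T_{s(e)}$. For each vertex $u$, define
$$\mu_u=\sum_{t(e)=u}\widetilde U_e\zeta_e-\sum_{s(e)=u}\zeta_eT_e\ :\ T_u\to\widetilde U_u .$$
Then $g\mu_u=m_u(Z)$, where
$$m_u(Z)=\sum_{t(e)=u}T_eZ_e-\sum_{s(e)=u}Z_eT_e .$$
Let $U$ be the quotient of $\widetilde U$ by the subrepresentation generated by the images of $\mu_u$ for $u\ne v$. Let $\iota$ be induced by $\mu_v$. The left side of (6) is then
$$\{m_v(Z):\ m_u(Z)=0\text{ for all }u\ne v\}. \tag{8}$$

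For arbitrary $\varphi_u\in\operatorname{End}(T_u)$, cyclicity of the trace gives
$$\sum_u\operatorname{tr}\big(\varphi_um_u(Z)\big)=\sum_e\operatorname{tr}\big((\varphi_{t(e)}T_e-T_e\varphi_{s(e)})Z_e\big).$$
The annihilator of the image of $m$ is therefore $\operatorname{End}_Q(T)=\mathbb R\,\mathrm{id}$. So the image consists of all tuples $(F_u)$ with $\sum_u\operatorname{tr}F_u=0$. Together with (8), this proves (6).

The identity has trace $n\neq0$, so it is not in (6). If $X^0$ is a proper subspace of $T_v$, choose a nonzero covector $\phi$ vanishing on $X^0$ and a vector $y$ with $\phi(y)=n$. The map $\mathrm{id}-y\phi$ is traceless and agrees with the identity on $X^0$. □

*Proof of Corollary 5.3.* First suppose that $Q$ is acyclic. By (F3), a Euclidean subgraph carries a brick whose dimensions all lie between $j$ and $6j+1$. If $v$ is outside this subgraph, take a shortest undirected path from the subgraph to $v$. Extend the brick along it using copies of the starting space and identity maps. Set all remaining spaces and maps to zero.

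The endomorphisms are unchanged. We obtain a brick of width at most $6j+1$ with $\dim T_v\ge j$, and Theorem 5.2 gives the obstruction.

Now suppose that $Q$ contains a directed cycle. Since $Q$ is connected and is not itself that cycle, some vertex has degree at least three, with loops counted twice. This vertex has infinitely many lifts in the universal covering tree. Choose a finite subtree $\widetilde Q$ containing two of them, all their neighbours, and a lift $\tilde v$ of $v$. Orient its edges as in $Q$. It has two branch vertices and so is not Dynkin. The acyclic case gives an obstruction $(U,T,\iota,f)$ at $\tilde v$.

Form representations $\bar U,\bar T$ of $Q$ by taking the direct sum of the spaces over each vertex and of the maps over each edge. Regard $\iota$ and $f$ as maps into the summands at $\tilde v$. Widths grow by a factor of at most $|V(\widetilde Q)|$, which does not depend on $j$. A morphism $U\to T$ induces one $\bar U\to\bar T$, so the solutions on small subspaces persist.

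Suppose that a morphism $g:\bar U\to\bar T$ satisfies $g\iota=f$. Let $\tilde e:a\to b$ lie over $e$. It is the only edge over $e$ that leaves $a$, and the only one that enters $b$. The $(b,a)$ block of $g\bar U_e=\bar T_eg$ therefore reads
$$g_{bb}U_{\tilde e}=T_{\tilde e}g_{aa}.$$
The diagonal blocks of $g$ thus form a morphism $U\to T$ with $g_{\tilde v\tilde v}\iota=f$, a contradiction. □

## D Proofs for Section 6

The *rank* of a polynomial in $X[z]$ is the dimension of the span of its coefficients.

**Lemma D.1** (Staircase bound). *Let $\Omega:X[z]\to M$ be an $\mathbb R[z]$-linear map, where $\dim_{\mathbb R}M\le w$. Every element of its image has a preimage of rank at most $\Delta(w)$. Its kernel is spanned over $\mathbb R$ by elements of rank at most $\Delta(w+1)$.*

*Proof.* Fix a basis $(x_i)$ of $X$. Choose integers $\ell_i\ge0$ with maximal sum such that the vectors $\Omega(z^jx_i)$, $j<\ell_i$, are independent. Then $\sum_i\ell_i\le w$. Let $\mathcal Y$ be the span of these monomials. By maximality, for each $i$ the kernel contains an element $\rho_i\in z^{\ell_i}x_i+\mathcal Y$.

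The space $\mathcal Y+\sum_i\mathbb R[z]\rho_i$ contains every $x_i$ and is stable under $z$, so it is all of $X[z]$. Since $\Omega$ is injective on $\mathcal Y$, its image is $\Omega(\mathcal Y)$ and its kernel is spanned by the $z^j\rho_i$.

Write the coefficients of a polynomial as a matrix with rows $i$ and columns $j$. Elements of $\mathcal Y$ are supported in a left-justified diagram with at most $w$ cells. Each $\rho_i$ is supported in one with at most $w+1$ cells. A matrix of rank $n$ has $n$ nonzero entries in distinct rows and distinct columns. The corresponding rows of the diagram contain at least $1+\dots+n$ cells. Multiplication by $z$ preserves rank, so both bounds follow. □

*Proof of Theorem 6.1(a).* We verify the conditions of Lemma B.2 with $k=\Delta(w+1)$. Put $X=\bigoplus_pX_p$. Projecting the coefficients of a polynomial of rank at most $k$ to the spaces $X_p$ gives a probe of size $k$.

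For (i), apply (F5) to the transpose of $T$. It is generated by one covector $\xi\in T_u^*$. A morphism $g:H\to T$ is determined by $\xi g_u$, so
$$\dim\operatorname{Hom}_Q(H,T)\le w.$$
Let $\xi_v$ be the pullback of $\xi$ along the shortest directed path from $v$ to $u$. The covectors $\xi_vz^j$ span $T_v^*$.

Let $z$ act on $\operatorname{Hom}_Q(H,T)^*$ by $(z\lambda)(g)=\lambda(zg)$. Define an $\mathbb R[z]$-linear map into this space by
$$\Omega(z^jx)(g)=\xi_{v(p)}z^jgB_px\qquad(x\in X_p).$$
A certificate (7) is represented by an element of $\ker\Omega$ on which the linear functional $z^jx\mapsto\xi_{v(p)}z^jf_px$ is nonzero. By Lemma D.1, some kernel element of rank at most $k$ has the same property. The system is inconsistent on the resulting probe. This proves (i), and transposition proves (ii).

For (iii), use (F5) to present $S$ by a generator $a$ and a relation $\rho a=0$ at a vertex $u'$. Lift $a$ to a vector $\tilde a$ of $H$ at the same vertex. Then $\rho\tilde a\in I_{u'}$. The space $I_{u'}$ is the image of the $\mathbb R[z]$-linear map $X[z]\to H_{u'}$ that applies $B_p$ and then the shortest directed path to $u'$. By Lemma D.1, $\rho\tilde a\in I^0$ for a probe of size at most $\Delta(w)$. Hence $a\mapsto\tilde a$ defines the lift $S\to H/I^0$.

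Lemmas B.2 and B.1 now apply as before. □

*Proof of Theorem 6.1(b).* Let $M$ be the $\mathbb R[z]$-module with generators $m_1,\dots,m_{n-1}$ and relations $z^{j+1}m_j=0$. Its dimension is $2+\dots+n=n(n+1)/2-1$. Let $H$ carry $M$ at every vertex, multiplication by $z$ on one edge, and the identity on the others. Endomorphisms of $H$ are exactly the module endomorphisms of $M$.

At one input port take a space with basis $x_0,\dots,x_{n-1}$, and define
$$Bx_j=B'x_j=m_j\quad(j\ge1),\qquad Bx_0=-\sum_{j=1}^{n-1}z^jm_j,\qquad B'x_0=Bx_0-z^{n-1}m_{n-1}.$$
All other port maps are zero. An endomorphism with $gB=B'$ fixes every generator and is therefore the identity. Since $B\neq B'$, there is no such endomorphism.

Every proper subspace lies in the kernel of a nonzero covector $\phi$. Write $\phi_j=\phi(x_j)$, and scale $\phi$ so that its first nonzero coordinate is $\phi_i=1$. Put
$$y=z^{n-1-i}m_{n-1},\qquad gm_j=m_j+\phi_jy .$$
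This respects the relations, because $\phi_j=0$ for $j<i$ and $z^{i+1}y=0$. The same two facts give $\sum_{j=0}^{n-1}\phi_jz^jy=z^{n-1}m_{n-1}$. Hence
$$gBx_0=Bx_0-\sum_{j\ge1}\phi_jz^jy=B'x_0+\phi_0y .$$
Thus $gB=B'+y\phi$, and so $gB=B'$ on $\ker\phi$.

If $i<n-1$, then $g$ induces the identity on $M/zM$. Since $z$ is nilpotent, $g$ is invertible. If $i=n-1$, then $g$ doubles $m_{n-1}$ and fixes the other generators, so it is again invertible. The networks are therefore $(n-1)$-equivalent and lie in different orbits. The argument also shows that $(H,H,B,B')$ is an $(n-1)$-obstruction. □

## E Proofs for Section 7

*Proof of Corollary 7.1.* For Dynkin $Q$, use the list (4). Otherwise, Corollary 5.3 or Theorem 6.1(b) gives a $k$-obstruction for every $k$. Let $\theta,\theta'$ be the networks (5). By Lemma 5.1 they differ by a change of hidden and boundary bases, so all numerical attributes agree.

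Let $\mathcal R$ be a subspace attribute of arity $k$, and take any vector $a$ in its ambient space. Choose $h$ in Lemma 5.1 to fix the $k$ components of $a$ in $X_p$. Then $\mathcal R(\theta')=h\mathcal R(\theta)$ and $ha=a$. Thus $a$ belongs to both subspaces or to neither, and the subspaces are equal. If $Q$ has only output ports, transpose and apply this argument to annihilators. The bound $\Omega(w)$ follows from the widths in Corollary 5.3. □

*Proof of Corollary 7.2.* With one head the graph is $\mathsf A_3$. With two heads it is the Euclidean four-arm star, oriented away from its centre. Its null root is 2 at the centre and 1 at each leaf. By (F3), it carries a brick of dimension $2j+1$ at the centre and $j$ at each leaf.

Theorem 5.2, with $L=1$, gives a $2j$-obstruction at the centre. The width of $U\oplus T$ is at most $4j+(2j+1)=6j+1$. Taking $j=\lfloor(w-1)/6\rfloor$ gives $\kappa(w)\ge2j+1\ge w/3-1$. Any further heads receive zero maps. □

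*Proof of Corollary 7.3.* When two networks have the same loop maps, the gauges that match those maps are exactly the elements of their centralizer. Part (a) is Theorem 6.1 for one loop. Part (c) follows from Corollary 5.3 and Lemma 5.1 for two loops.

In (b), the representations are semisimple and their indecomposable summands have real dimension at most two. The argument following (7) gives conditions (i) and (ii) of Lemma B.2 with $k=2$. Condition (iii) holds with the zero probe, because $I$ is a direct summand of $H$. Lemmas B.2 and B.1 finish the proof. □
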